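# The Query Volume of Abstract Observation Tables – a Superpolynomial Lower Bound and a Matching Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract observation tables are an abstract data type, due to Drewes, Högberg, and Maletti, for learning deterministic weighted tree automata from a minimal adequate teacher. We show that no realization of this data type keeps the total size of its queries polynomial. Fix an alphabet with symbols of ranks 0, 1, and 2, let the target have at most $n$ states, and let counterexamples have at most $\ell$ nodes, where $n\le \ell\le 2^{n/\log n}$. Then the best realization for $n$ and $\ell$ has worst-case total query size $2^{\Theta(\sqrt{n\log n\log \ell})}$. Over the rationals, with weights written in binary, the lower bound applies to the running time even if trees are stored as dags. Polynomial time becomes possible once the learner may replace the trees that represent its states.

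## 1 Introduction

This article concerns the size of the queries used to learn a deterministic weighted tree automaton (dwta) over a semifield. The model is Angluin's *minimal adequate teacher* (MAT) [2]. The learner may ask for the coefficient of a tree, or submit a hypothesis, which is either approved or refuted by a counterexample. Angluin's algorithm was carried over to tree automata in [15, 7] and to dwta in [9, 13]; a survey is given in [6].

Drewes, Högberg, and Maletti [8] turned the learner of [13] into an abstract data type, the *abstract observation table*. It holds a subtree-closed set $S$ of pairwise inequivalent trees, which are the states of the hypothesis. Its routines may enlarge $S$, but never remove a tree from it. How they do their work is left to the realization. Two realizations, observation tables and observation trees, are compared in [8] by counting queries.

A teacher has to read the trees it is asked about, so it is natural to count their nodes as well. We call the resulting total the *volume* of a run. A prefix-closed set of $n$ strings contains only short strings, but a subtree-closed set of $n$ trees may contain a tree with $2^n-1$ nodes. That tree learners can meet exponentially large objects is known. Marušić and Worrell [14] point out that even a smallest counterexample may be exponentially large, and Kasprzik [11] discusses exponential factors hidden in polynomial bounds for such learners. In the example of [14], however, the teacher produces the large tree, and the MAT model grants the learner time polynomial in its size. We ask whether a realization can keep its trees small as long as the teacher does.

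The answer is no, and we determine by how much. Let $n$ bound the number of states of the target and $\ell$ the size of the counterexamples. Fix an alphabet with symbols of ranks 0, 1, and 2.

- Observation tables and observation trees can be forced to ask queries of size $2^{\Omega(n)}$, with $\ell=O(n)$ (Theorem 7).
- For $n\le\ell\le 2^{n/\log n}$, every realization has worst-case volume $2^{\Omega(\sqrt{n\log n\log\ell})}$ (Theorem 8). The bound extends to all learners whose hypotheses come from abstract observation tables with growing state sets. These may be randomized and may process counterexamples in any way.
- In the same range, a realization that is given $n$ and $\ell$ achieves volume $2^{O(\sqrt{n\log n\log\ell})}$ (Corollary 14). For $\ell$ polynomial in $n$ and at least $n$, the optimum is thus $n^{\Theta(\sqrt n)}$.
- If trees may be removed from $S$, then queries of size $(n+1)\ell$ suffice, and dwta over $\mathbb Q$ can be learned in polynomial time in the bit model (Theorem 10). This holds for alphabets of any rank.

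The usual remedy for large trees is to store them as directed acyclic graphs (dags). Over $\mathbb Q$, this does not remove the obstacle. Our targets use only the transition weights 1 and 2, yet a learner that asks few queries must return a dwta with a weight whose binary representation is superpolynomially long. Polynomial time bounds such as the one in [13] therefore need both shared trees and unit-cost or succinct arithmetic. Under those conventions, our results do not contradict them.

The lower bounds in [3, 12, 14] count queries and are polynomial. To our knowledge, a superpolynomial bound for this family of learners that holds with small counterexamples is new. Our teacher always returns counterexamples of minimal height, but not always of minimal size. We leave open what happens if minimal size is required.

Several ingredients are borrowed. The targets combine the doubling automaton used in [14] with combination locks [1], and they are reversible in the sense of [16]. The matching realization adapts the conformance tests of Vasilevskii [17] and Chow [5], and the idea of spending additional coefficient queries to save equivalence queries [3]. The procedure in Section 4 repairs inconsistencies as in [2, 15] and, like [4, 10], draws on the subtrees of given trees.

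The paper is organized as follows. Section 2 recalls the abstract data type. Section 3 proves the lower bounds. Section 4 describes a procedure that builds a table from small trees and derives the polynomial learner. Section 5 uses the same procedure to obtain the matching realization.

## 2 Preliminaries

We write $[k]$ for $\{1,\dots,k\}$. Logarithms are binary. Throughout, $\mathbb S$ is a commutative semifield with $0\neq1$, and $\Sigma$ is a finite ranked alphabet of maximal rank $r\ge1$.

### Trees and Tree Series

The sets of trees and contexts over $\Sigma$ are $\mathrm T_\Sigma$ and $\mathrm C_\Sigma$. A context $c$ has exactly one leaf $\Box$, and $ct$ results from replacing this leaf with $t$. The *size* $|t|$ is the number of nodes of $t$, and $\mathrm{sub}(t)$ is the set of its subtrees, including $t$. A single leaf has height 0. For a set $S$, we let $\Sigma(S)$ consist of all $f[s_1,\dots,s_k]$ with $f\in\Sigma$ of rank $k$ and $s_1,\dots,s_k\in S$.

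A dwta $A=(\Sigma,Q,\delta,\lambda)$ has a finite state set $Q$, a partial transition function $\delta\colon\Sigma(Q)\to Q\times(\mathbb S\setminus\{0\})$, and final weights $\lambda\colon Q\to\mathbb S$. We write $\hat\delta(t)=(q,a)$, and say that $t$ *reaches* $q$, if the bottom-up run on $t$ exists, ends in $q$, and has transition weights with product $a$. In that case $A(t)=a\cdot\lambda(q)$. If there is no run, then $A(t)=0$.

The *target* $\psi\colon\mathrm T_\Sigma\to\mathbb S$ is always computed by some dwta. Its support is $\mathrm{supp}(\psi)=\{t\mid\psi(t)\ne0\}$. A context $c$ with $\psi(ct)\neq0$ is a *sign of life* for $t$, and $t$ is *live* if it has one. For $C\subseteq\mathrm C_\Sigma$, we write $s\equiv_C t$ if there is $a\ne0$ with $\psi(cs)=a\cdot\psi(ct)$ for all $c\in C$. We abbreviate $\equiv_{\mathrm C_\Sigma}$ to $\equiv$.

In any dwta computing $\psi$, every live tree reaches a state, and trees reaching the same state are equivalent. Hence, if that dwta has $n$ states, the live trees form at most $n$ classes under $\equiv$.

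### Queries and Their Volume

A *coefficient query* $t$ is answered with $\psi(t)$. An *equivalence query* $A$ is answered with $\bot$ if $A$ computes $\psi$, and otherwise with a *counterexample*, which is a tree $t$ with $A(t)\ne\psi(t)$. The teacher may choose counterexamples adaptively. A learner runs until it receives $\bot$ and then returns the approved dwta.

The *volume* of a run is the total size of its coefficient queries plus the number of its equivalence queries.

### Abstract Observation Tables

**Definition 1 (see [8, Definitions 3 and 4]).** *An* abstract observation table *for $\psi$ is a tuple $\mathrm{aot}=(S,T,\mathrm{sol},\rho)$ with finite sets of trees $S\subseteq T\subseteq\Sigma(S)$ and mappings $\mathrm{sol}\colon S\to\mathrm C_\Sigma$ and $\rho\colon T\to S$. Writing $t\rho$ for $\rho(t)$ and $\mathrm{sol}(t)$ for $\mathrm{sol}(t\rho)$, we require for every $t\in T$ that*

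1. *$\mathrm{sol}(t)=\Box$ if $\psi(t)\ne0$,*
2. *$\mathrm{sol}(t)$ is a sign of life for $t$, and*
3. *$t\not\equiv s$ for all $s\in S\setminus\{t\rho\}$.*

*The dwta $A_{\mathrm{aot}}$ has the state set $S$, the final weights $\lambda(s)=\psi(s)$, and exactly the transitions*
$$\delta(t)=\Bigl(t\rho,\ \frac{\psi(\mathrm{sol}(t)\,t)}{\psi(\mathrm{sol}(t)(t\rho))}\Bigr)\qquad(t\in T).$$

Thus $S$ is subtree-closed, its members are live and pairwise inequivalent, and $s\rho=s$ for $s\in S$. Both $S$ and $T$ can be read off $A_{\mathrm{aot}}$.

A *realization* implements the following routines, using any coefficient queries it likes but no equivalence queries. Each routine must leave an abstract observation table. Primes refer to the table after the call.

- INITIALIZE yields $S'=T'=\emptyset$.
- ADDTRANSITION$(u,c)$ expects $u\in\Sigma(S)\setminus T$ and $\psi(cu)\ne0$. It ensures $S\subseteq S'$ and $T\cup\{u\}\subseteq T'$.
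- ADDSTATE$(u,c)$ ensures $S\cup\{u\}\subseteq S'$ and $T\subseteq T'$. It expects $u\in T$ and
$$\frac{\psi(cu)}{\psi(\mathrm{sol}(u)\,u)}\ne\frac{\psi(c(u\rho))}{\psi(\mathrm{sol}(u)(u\rho))}.\tag{1}$$

The *generic learner* [8, Algorithms 1 and 2] initializes the table and repeatedly submits $A_{\mathrm{aot}}$. It hands each counterexample to the function EXTEND, which writes it as $cu$ with $u\in\Sigma(S)\setminus S$. If $u\notin T$, then EXTEND calls ADDTRANSITION$(u,c)$. If $u\in T$ and (1) holds, it calls ADDSTATE$(u,c)$. Otherwise, it starts over with $c(u\rho)$.

We use two results about this learner. The tree $c(u\rho)$ in the last case is again a counterexample [8, Lemma 7]. With any realization, the generic learner terminates with a minimal dwta for $\psi$ [8, Corollary 8]. By the volume of a realization, we mean that of the generic learner using it.

Our lower bound applies to a wider class.

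**Definition 2.** *A possibly randomized learner is a* table learner *if, for every target, every teacher, and all coin flips, each of its hypotheses is $A_{\mathrm{aot}}$ for some abstract observation table for the target. It is* monotone *if the state set of each hypothesis includes that of the previous one.*

The generic learner is a monotone table learner, whatever the realization. A table learner may be tuned to particular values of $n$ and $\ell$, but it must satisfy Definition 2 on all targets.

## 3 A lower bound for all realizations

We first observe that a table learner cannot use a large tree without having seen one.

**Lemma 3.** *If a table learner submits a hypothesis with $t\in T$, then it has previously asked a coefficient query, or received a counterexample, of size at least $|t|$.*

*Proof.* Suppose not. Let $\psi'$ agree with $\psi$ on trees of size less than $|t|$ and be 0 elsewhere. Having finite support, $\psi'$ is computed by a dwta. All answers given so far are also correct for $\psi'$. With the same coin flips, the learner may therefore submit the same hypothesis for the target $\psi'$. But $t$ is not live with respect to $\psi'$, contrary to Definition 1. □

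### 3.1 The targets and their teacher

The idea is as follows. The target has a chain of states, each obtained from the previous one by doubling a tree. Every $D$-th state of the chain can also be reached by a small tree, which encodes a secret key. The teacher uses one key to present the next $D$ doublings by small counterexamples. It discloses the next key only after the learner has chosen a representative for the state this key leads to.

In this section, $\Sigma$ contains $a^{(0)}$, $g^{(1)}$, and $f^{(2)}$. Let $K,D,L,p$ be positive integers, let $\alpha\in\mathbb S\setminus\{0\}$, and put
$$h=L+p,\qquad N=KD,\qquad H=h+N,\qquad j_i=h+iD\quad(0\le i\le K).$$
Let $w=(w_0,\dots,w_K)$ be a tuple of *keys* $w_i\in\{0,\dots,p-1\}^L$.

The dwta $G_w$ has the states $d_0,\dots,d_H$, the states $q_h,\dots,q_H$, the states $z_{i,\mu}$ for $0\le i\le K$ and $0<\mu<L$, and a state $\mathrm{fin}$. We also write $z_{i,0}$ for $d_{j_i-L}$ and $z_{i,L}$ for $q_{j_i}$. The transitions are

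- (a) $a\to d_0$, and $g[d_{j-1}]\to d_j$ for $j\in[H]$,
- (b) $f[z_{i,\mu-1},d_{w_i(\mu)}]\to z_{i,\mu}$ for $0\le i\le K$ and $\mu\in[L]$,
- (c) $f[q_{j-1},q_{j-1}]\to q_j$ for $h<j\le H$, and
- (d) $f[q_j,d_j]\to\mathrm{fin}$ for $h\le j\le H$.

The transition (b) with $i=0$ and $\mu=L$ has weight $\alpha$, and all others have weight 1. The final weight is 1 for $\mathrm{fin}$ and 0 otherwise. Let $\psi_w$ be the series computed. The number of states is
$$h+2N+3+(K+1)(L-1),\tag{2}$$
and there are at most twice as many transitions.

Let $\underline j$ be the tree $g[\cdots g[a]\cdots]$ of height $j$. For $v\in\{0,\dots,p-1\}^L$, define
$$y(i,v)=f[\cdots f[f[\,\underline{j_i-L},\ \underline{v(1)}\,],\ \underline{v(2)}\,]\cdots,\ \underline{v(L)}\,].$$
The automaton $G_w$ has a run on $y(i,v)$ if and only if $v=w_i$. In that case $y_i=y(i,w_i)$ reaches $q_{j_i}$.

Each $d_j$, and each $z_{i,\mu}$ with $\mu<L$, is reached by exactly one tree. Consequently, a tree in $\mathrm{supp}(\psi_w)$ whose run uses a transition (b) of key $i$ contains $y_i$. Since $j_i-L\ge p$, the tree $y_i$ has height $j_i$. It follows that every tree reaching $q_j$ has height $j$.

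We say that a table *covers* a transition of $G_w$ if this transition is used at the root of some $t\in T$. The weight of the run of $G_w$ on a tree $x$ is denoted by $\mathrm{wt}(x)$.

**Lemma 4.** *Let $\mathrm{aot}=(S,T,\mathrm{sol},\rho)$ be an abstract observation table for $\psi_w$.*

1. *Every state of $G_w$ is reached by at most one tree in $S$.*
2. *Every $t\in T$ reaches the same state as $t\rho$, and its transition in $A_{\mathrm{aot}}$ has weight $\mathrm{wt}(t)/\mathrm{wt}(t\rho)$.*
3. *If $G_w$ has a run on $x$ that uses only covered transitions, then $A_{\mathrm{aot}}(x)=\psi_w(x)$. Otherwise, $A_{\mathrm{aot}}(x)=0$.*

*Proof.* Item 1 holds because the trees in $S$ are pairwise inequivalent.

For item 2, let $c=\mathrm{sol}(t)$. Both $ct$ and $c(t\rho)$ reach $\mathrm{fin}$. Distinct transitions of $G_w$ with the same target state are both binary and differ in both arguments. Follow the path from the root of $c$ to its hole. If the two runs have the same state at a node of this path above the hole, they use the same transition there, because they agree on the subtrees off the path. So they have the same state at the next node, too. Hence $t$ and $t\rho$ reach the same state, and the formula for the weight follows.

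For item 3, we claim that $A_{\mathrm{aot}}$ has a run on $x$ exactly if $G_w$ has one that uses only covered transitions, and that then
$$\hat\delta(x)=(s,\ \mathrm{wt}(x)/\mathrm{wt}(s)),$$
where $s\in S$ reaches the same state of $G_w$ as $x$. Suppose that this formula holds for the direct subtrees $x_1,\dots,x_k$ of $x$, with states $s_1,\dots,s_k$. Let $t$ be obtained from $x$ by replacing each $x_i$ with $s_i$. By item 1, we have $t\in T$ if and only if the transition needed at the root of $x$ exists and is covered. The weight is then
$$\frac{\mathrm{wt}(t)}{\mathrm{wt}(t\rho)}\prod_{i=1}^k\frac{\mathrm{wt}(x_i)}{\mathrm{wt}(s_i)}=\frac{\mathrm{wt}(x)}{\mathrm{wt}(t\rho)}.$$
The claim follows by induction. Multiplying by the final weight $\psi_w(s)$ gives item 3. □

Let us now define the teacher. Put $P_0(t)=t$ and $P_{e+1}(t)=f[P_e(t),P_e(t)]$, and let
$$X_{i,e}=f[P_e(y_i),\ \underline{j_i+e}\,].$$
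This tree is in $\mathrm{supp}(\psi_w)$ and has height $j_i+e+1$. The teacher returns the first tree of the list
$$X_{0,0},\dots,X_{0,D},\ \ X_{1,0},\dots,X_{1,D},\ \ \dots,\ \ X_{K-1,0},\dots,X_{K-1,D},\ \ X_{K,0}$$
on which the hypothesis is wrong. If there is none, it returns $\bot$.

**Lemma 5.** *On the hypotheses of a table learner, this teacher answers correctly. Its counterexamples have minimal height and size at most $2^{D+1}(H+Lp+2)$.*

*Proof.* Consider a tree in $\mathrm{supp}(\psi_w)$ of height $j+1$. Its run uses only transitions (a)–(c) that lead to trees of height at most $j$, together with the transition (d) for $j$. A transition (b) occurs only if $j_i\le j$ for its key $i$. Each of these transitions is used by a list member of height at most $j+1$.

By Lemma 4, a hypothesis that is right on a list member covers all transitions used on it. Therefore, a hypothesis that is right on all list members up to some height is right on all trees up to that height. Since heights do not decrease along the list and every transition occurs in it, the answers are correct and of minimal height.

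Finally, $|y_i|\le H+Lp+1$ and $|P_e(t)|=2^e(|t|+1)-1$, which gives the size bound. □

Key $i$ is *revealed* once the teacher has returned $X_{i,0}$. A run is *innocent* if no hypothesis has $y_i\in T$ while key $i$ is still unrevealed.

**Lemma 6.** *If an innocent run of a monotone table learner terminates, then the returned dwta has the state $P_N(y_0)$ and a transition of weight $\alpha^{-2^N}$.*

*Proof.* The final table covers all transitions. In particular, it has $y_i\in T$ for every $i$, so all keys get revealed. Let $s_j$ be the tree in the final set $S$ that reaches $q_j$. As $S$ is subtree-closed, Lemma 4(1) leaves two possibilities: either $s_j=f[s_{j-1},s_{j-1}]$, or $j=j_i$ and $s_j=y_i$ for some $i$.

Let $i\ge1$, and consider the hypothesis in reply to which key $i$ is revealed. It is right on $X_{i-1,D}$, so it covers the transition (c) into $q_{j_i}$. Its state set therefore contains a tree reaching $q_{j_i}$. By innocence, this tree is not $y_i$. By monotonicity, it is $s_{j_i}$.

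Thus $s_h=y_0$, and $s_j=f[s_{j-1},s_{j-1}]$ for all $j>h$. This gives $s_H=P_N(y_0)$ and $\mathrm{wt}(s_H)=\alpha^{2^N}$. Since $y_K\rho=s_H$ and $\mathrm{wt}(y_K)=1$, the transition $y_K$ has weight $\alpha^{-2^N}$ by Lemma 4(2). □

### 3.2 Observation tables and observation trees

The two realizations in [8, Sections 4 and 5] put a tree into $T$ only when it is passed to ADDTRANSITION. Against them, the keys need not even be secret.

**Theorem 7.** *For every odd $n\ge11$, there are a target computed by a dwta with $n$ states and a teacher with counterexamples of minimal height and size at most $2n+10$, such that the following holds. With observation tables, and also with observation trees, the generic learner asks a coefficient query of size at least $2^{(n-1)/2}$. It returns a dwta with a transition of weight $\alpha^{-2^{(n-5)/2}}$.*

*Proof.* Take $L=p=D=1$ and $K=(n-5)/2$. Then (2) equals $n$, and the size bound in Lemma 5 equals $2n+10$.

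By Lemma 4(2), the replacements made by EXTEND preserve the state reached in $G_w$. Hence, the transition at the root of a tree passed to ADDTRANSITION is used in the run on the teacher's counterexample. So $y_i$ can enter $T$ only in response to some $X_{i,e}$. As long as $y_i\notin T$, the hypothesis is wrong on $X_{i,0}$, which forces $e=0$. The run is therefore innocent, and Lemma 6 applies.

The state $P_K(y_0)$ has size $5\cdot2^K-1\ge 2^{(n-1)/2}$. Since $K\ge3$, it is larger than every counterexample. Lemma 3 yields the large query. □

### 3.3 Arbitrary monotone learners

Other realizations may search for keys on their own. Long keys make this search expensive, but they also use up states. Balancing the two effects gives the main lower bound.

**Theorem 8.** *Let $n$ be sufficiently large, $n\le\ell\le2^{n/\log n}$, and $E=\sqrt{n\log n\log\ell}$. For every monotone table learner, there are a target and a teacher with the following properties.*

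1. *The target is computed by a dwta with at most $n$ states and $2n$ transitions. One transition has weight $\alpha$, the others have weight 1, and the final weights are 0 or 1.*
2. *All counterexamples have minimal height and size at most $\ell$.*
3. *For some integer $N\ge E/50$, with probability at least $1/2$, one of the following happens:*
   - *the learner asks more than $2^{E/50}$ queries, or*
   - *it asks a coefficient query of size at least $2^N$ and returns a dwta with a transition of weight $\alpha^{-2^N}$.*

*Proof.* Choose
$$L=\Bigl\lceil \frac{E}{\log n}\Bigr\rceil,\qquad D=\Bigl\lfloor\frac{\log\ell}{10}\Bigr\rfloor,\qquad p=\lceil n^{1/4}\rceil,\qquad K=\Bigl\lfloor\frac n{4L}\Bigr\rfloor.$$
All estimates below are for large $n$ and uniform in $\ell$. The range of $\ell$ gives $\log\ell\le L\le n/\log n+1$. Hence $D\le L/10$, and $K$ tends to infinity. The number (2) of states is at most $0.3n+2L+p+3\le n$. Moreover,
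$$N=KD=(1+o(1))\,E/40,\qquad 2^N>\ell,\qquad p^L\ge2^{E/4}.$$
Finally, $H+Lp+2=O(n^{1/4}E)=O(\ell^{3/4}\log\ell)$, so the size bound in Lemma 5 is at most $\ell$. This proves items 1 and 2 for every $w$.

For item 3, fix the coin flips and choose $w$ uniformly at random. The *guess* of a coefficient query is its first subtree, in some fixed order, of the form $y(i,v)$ with key $i$ unrevealed. The guess of an equivalence query is the first tree of this form in its set $T$. A query need not have a guess. It is *lucky* if it has a guess $y(i,v)$ and $v=w_i$.

We compare the real run with a simulated one, in which queries are answered as follows.

- A coefficient query with a guess is answered with 0. One without a guess is answered with its true coefficient. This depends only on the revealed keys, because a tree of the support that uses key $i$ contains $y_i$.
- For an equivalence query, let $i$ be the least unrevealed key. The answer is the first list member before $X_{i,0}$ on which the hypothesis is wrong, or $X_{i,0}$ if there is none. Once all keys are revealed, the real teacher takes over.

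In the simulated run, the history at any moment is determined by the keys revealed so far. Given this history, the other keys are still uniformly distributed. Each query is therefore lucky with probability at most $p^{-L}$.

The two runs agree up to and including the asking of the first lucky query. Indeed, a coefficient query with an unlucky guess has a subtree without a run, so its true coefficient is 0. In a real equivalence query, all trees in $T$ are live, so any guess is lucky. If the query is not lucky, then $y_i\notin T$ for all unrevealed $i$. The hypothesis is then wrong on $X_{i,0}$ for these $i$, and the real teacher gives the simulated answer.

Thus, with probability at least $1/2$, none of the first $\lfloor p^L/2\rfloor$ queries of the real run is lucky. In this event, either the learner asks more than $p^L/2\ge2^{E/50}$ queries, or its run is innocent and terminates. In the latter case, Lemma 6 provides the weight $\alpha^{-2^N}$ and a state of size at least $2^N>\ell$. Lemma 3 then provides the large query. Averaging over the coin flips and $w$, we find one $w$ for which the probability bound holds. □

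In both cases of item 3, the volume is at least $2^{E/50}$. This holds over every semifield, including the Boolean one.

For $\mathbb S=\mathbb Q$, take $\alpha=2$. The weight $\alpha^{-2^N}$ then has a denominator with $2^N+1$ binary digits. Consequently, if the weights of the result are written as fractions of binary numerals, the running time is at least $2^{E/50}$ with probability at least $1/2$. This is so however trees are represented.

## 4 Rebuilding the Table

The proof above depends on the learner being unable to exchange $s_{j_i}$ for $y_i$ after key $i$ is revealed. We now describe a procedure that selects small representatives from scratch, except for a set $B$ that it is told to keep. This section uses it with $B=\emptyset$. The next one lets $B$ contain all previous states.

Let $C$ be a finite set of contexts with $\Box\in C$, and put $\mathrm{row}(x)=(\psi(cx))_{c\in C}$. A tree is *$C$-live* if its row is nonzero. A table is *$C$-based* if its states are $C$-live and pairwise inequivalent under $\equiv_C$, if $t\equiv_Ct\rho$ for all $t\in T$, and if sol takes its values in $C$. In such a table, the weight of the transition $t$ is the factor $a$ with $\mathrm{row}(t)=a\cdot\mathrm{row}(t\rho)$.

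For the dwta $A=A_{\mathrm{aot}}$ of a $C$-based table, define the *predicted row*
$$\mathrm{row}_A(x)=\begin{cases}a\cdot\mathrm{row}(s)&\text{if }\hat\delta(x)=(s,a),\\0&\text{if }\hat\delta(x)\text{ is undefined.}\end{cases}$$
Its entry at $\Box$ is $A(x)$. The rows of the states are nonzero and pairwise non-proportional, so $\mathrm{row}_A(x)$ determines $\hat\delta(x)$. This yields a substitution rule:

**(R)** If $\mathrm{row}_A(y')=b\cdot\mathrm{row}_A(y)$ with $b\ne0$, then $\mathrm{row}_A(cy')=b\cdot\mathrm{row}_A(cy)$ for every context $c$.

For a subtree-closed set $B$, let $\|x\|_B$ be the number of nodes of $x$ at which the subtree is not in $B$. Thus $\|x\|_B=0$ for $x\in B$, and $\|f[x_1,\dots,x_k]\|_B=1+\sum_i\|x_i\|_B$ for all other trees. Enlarging $B$ does not increase this measure, and $\|x\|_\emptyset=|x|$. Since no tree in $B$ has a subtree outside $B$, we also have:

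**(S)** If $y\notin B$ and $\|y'\|_B\le\|y\|_B$, then $\|cy'\|_B\le\|cy\|_B$ for every context $c$.

---

**Algorithm 1** Function BUILD$(B,U,C)$

**Pre-conditions:** $B\subseteq U$ are finite and subtree-closed, $C$ is finite, and $\Box\in C$. The trees in $B$ are $C$-live and pairwise inequivalent under $\equiv_C$.

**Post-conditions:** see Lemma 9.

```
 1: S ← ∅;  T ← ∅
 2: for all x = f[x_1,…,x_k] ∈ U, by increasing ‖x‖_B and then by size, do
 3:   if some x_i is not C-live then
 4:     if ψ(cx) ≠ 0 for some c ∈ C then
 5:       return BUILD(B, U, C ∪ {c f[x_1,…,x_{i-1},□,x_{i+1},…,x_k]})
 6:   else
 7:     find s_i ∈ S and a_i ≠ 0 with row(x_i) = a_i·row(s_i), for i ∈ [k]
        t ← f[s_1,…,s_k]
 8:     if ψ(cx) ≠ a_1⋯a_k·ψ(ct) for some c ∈ C then
 9:       find i such that c' = c f[s_1,…,s_{i-1},□,x_{i+1},…,x_k]
            satisfies ψ(c'x_i) ≠ a_i·ψ(c's_i)
10:       return BUILD(B, U, C ∪ {c'})
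11:     else if t is C-live then
12:       add t to T;  add t to S unless t ≡_C s for some s ∈ S
13: return (S, T, sol, ρ) and C
```

---

In line 13, $t\rho$ is the state that is $\equiv_C$-equivalent to $t$. The context $\mathrm{sol}(s)$ is $\Box$ if $\psi(s)\ne0$, and otherwise any sign of life for $s$ in $C$. We call the recursive calls in lines 5 and 10 *restarts*.

**Lemma 9.** *Let $\psi$ be computed by a dwta with $n$ states. Each restart increases the number of $\equiv_C$-classes of $C$-live trees, which never exceeds $n$. Hence* BUILD *terminates. For the returned set $C$, it returns a $C$-based abstract observation table whose dwta $A$ satisfies the following.*

1. *$B\subseteq S$, and every $C$-live tree in $U\cap\Sigma(B)$ is in $T$.*
2. *$\mathrm{row}_A(x)=\mathrm{row}(x)$ for all $x\in U$.*
3. *In line 7, $\|s_i\|_B\le\|x_i\|_B$ and $\|t\|_B\le\|x\|_B$. Moreover, $\|t\rho\|_B\le\|t\|_B$ for all $t\in T\cap U$.*

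*Proof.* Subtrees are processed before the trees containing them. If a $C$-live tree $x$ is processed without a restart, then line 12 is executed with $t\equiv_Cx$. Thus the states required in line 7 exist.

For line 9, consider the values $a_1\cdots a_i\cdot\psi(c\,f[s_1,\dots,s_i,x_{i+1},\dots,x_k])$ for $i=0,\dots,k$. The first differs from the last. So two consecutive values differ, which yields the index sought.

The context added in line 5 makes $x_i$ $C$-live. Its row vanishes on the old contexts, so its class is new. The context added in line 10 separates the previously equivalent $C$-live trees $x_i$ and $s_i$. Adding contexts never merges classes, and $\equiv$ refines $\equiv_C$. This proves the claims about restarts.

Now consider the last pass. Clearly $S\subseteq T\subseteq\Sigma(S)$. The three conditions of Definition 1 follow from $t\equiv_Ct\rho$, from $\Box\in C$, and from the states being pairwise inequivalent under $\equiv_C$.

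*Item 1.* The trees in $B$ are processed first. By induction, each of them gives $t=x$ and enters $S$. Consequently, every $x\in U\cap\Sigma(B)$ gives $t=x$ and enters $T$ if it is $C$-live.

*Item 2.* We use induction on $x$. If some $x_i$ is not $C$-live, then $A$ has no run on $x$, and $\mathrm{row}(x)=0$ by line 4. Otherwise, $\hat\delta(x_i)=(s_i,a_i)$ for all $i$, and $\mathrm{row}(x)=a_1\cdots a_k\cdot\mathrm{row}(t)$ by line 8. If $t$ is $C$-live, then $t\in T$ and the right-hand side is $\mathrm{row}_A(x)$. If not, then $t\notin T$ and both rows are zero.

*Item 3.* In any pass, we show by induction along the loop that the state $s\equiv_Cx$ of a processed $C$-live tree $x$ has $\|s\|_B\le\|x\|_B$. The induction hypothesis gives $\|s_i\|_B\le\|x_i\|_B$. If $x\in B$, then $t=x$. Otherwise $\|t\|_B\le1+\sum_i\|x_i\|_B=\|x\|_B$. The state $s$ is the tree $t$ formed for $x$ or for an earlier tree $x'$, and $\|x'\|_B\le\|x\|_B$. This completes the induction. Applying the statement to $x\in T\cap U$ gives the last claim. □

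---

**Algorithm 2** A table learner that is not monotone

**Post-conditions:** the result is a minimal dwta for $\psi$.

```
1: U ← ∅;  C ← {□}
2: loop
3:   (aot, C) ← BUILD(∅, U, C)
4:   t ← EQUAL?(A_aot)
5:   if t = ⊥ then return A_aot else U ← U ∪ sub(t)
```

---

**Theorem 10.** *Let $\psi$ be computed by a dwta with $n$ states and $m$ transitions, and let all counterexamples have size at most $\ell$. Algorithm 2 returns a minimal dwta for $\psi$. It asks at most $n+m+1$ equivalence queries and $O(n(n+m)^2\ell)$ coefficient queries, each of size at most $(n+1)\ell$. If $\mathbb S=\mathbb Q$ and the weights of the given dwta have at most $\beta$ bits, its running time in the bit model is polynomial in $n$, $m$, $\ell$, and $\beta$.*

*Proof.* The *type* of $f[x_1,\dots,x_k]$ consists of $f$ and the $\equiv_C$-classes of $x_1,\dots,x_k$. For a live tree, it is determined by the transition used at its root in the given dwta. Let $\Phi$ be the number of classes of $C$-live trees plus the number of types of $C$-live trees in $U$. Neither summand ever decreases, and $\Phi\le n+m$.

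We show that each counterexample increases $\Phi$. This is clear if the next call of BUILD restarts, so suppose that $C$ stays the same. Let $A$ and $A'$ be the old and the new hypothesis. Choose a smallest subtree $x$ of the counterexample with $\mathrm{row}_A(x)\ne\mathrm{row}(x)$. Both hypotheses predict the true rows for the direct subtrees of $x$ and for the old set $U$.

Assume that a $C$-live tree $x'$ of the old set $U$ has the type of $x$. Applying (R) to each direct subtree, we get one factor $b$ with
$$\mathrm{row}_A(x)=b\cdot\mathrm{row}(x')=\mathrm{row}_{A'}(x).$$
By Lemma 9(2), the right-hand side is $\mathrm{row}(x)$, a contradiction. So there is no such $x'$. Every transition of $A$ has the type of the $C$-live tree from which it was formed. Hence $A$ has no run on $x$, and so $\mathrm{row}(x)\ne0$. Thus $x$ contributes a new type.

The bound on equivalence queries follows. The result is minimal because its states are live and pairwise inequivalent.

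There are at most $n$ restarts in total, so $|C|\le n+1$ and there are $O(n+m)$ passes over $U$. As $|U|\le(n+m)\ell$, the bound on the number of coefficient queries follows. By Lemma 9(3), all trees substituted into contexts from $C$ have size at most $\ell$. Each restart increases the maximal size of a context by less than $\ell$, so queries have size at most $(n+1)\ell$.

Over $\mathbb Q$, every answer therefore has $O(n\ell\beta)$ bits. Every number computed is a product of at most $\ell+1$ answers or quotients of answers. □

So the post-condition $S\subseteq S'$ is what causes the lower bound. Definition 1 by itself is compatible with polynomial time.

## 5 A Matching Realization

We now keep this post-condition and show that Theorem 8 cannot be improved beyond the constant in the exponent. In this section, $\Sigma$ is fixed, and constants may depend on it.

The plan is to test each hypothesis so thoroughly that every two further counterexamples produce at least $L$ new states. There are then only $O(n/L)$ counterexamples. If each of them increases the size of the trees by a factor of $O(\ell)$, the trees stay within size $\ell^{O(n/L)}$. To keep this factor down, the tests themselves have to be limited in size.

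Let $L\ge1$ and $\ell\ge2$ be integers. For a finite subtree-closed set $B$, define
$$\mathrm{Test}(B)=\{x\in\mathrm T_\Sigma\ \mid\ \|x\|_B\le\ell\ \text{ and }\ |\mathrm{sub}(x)\setminus B|\le L\}.$$
This set is finite and subtree-closed, and it includes $B$.

The realization $R(L,\ell)$ stores a $C$-based table together with $C$ and a set $U$. Its routine INITIALIZE sets $S=T=U=\emptyset$ and $C=\{\Box\}$. The other two routines are given in Algorithm 3.

---

**Algorithm 3** Functions ADDTRANSITION$(u,c)$ and ADDSTATE$(u,c)$ of $R(L,\ell)$

**Pre-conditions and post-conditions:** as in Section 2.

```
1: B ← S in ADDTRANSITION;   B ← S ∪ {u} in ADDSTATE
2: U ← U ∪ T ∪ sub(cu) ∪ Test(B)
3: (aot, C) ← BUILD(B, U, C ∪ {c})
```

---

**Lemma 11.** *$R(L,\ell)$ is a realization, regardless of the size of the counterexamples.*

*Proof.* The sets $B\subseteq U$ are subtree-closed, and the trees in $B$ are $C$-live. The old states are pairwise inequivalent under $\equiv_C$. In ADDSTATE, the set $C$ already separates $u$ from all states except $u\rho$. Since $\mathrm{sol}(u)\in C$, condition (1) shows that $C\cup\{c\}$ also separates $u$ from $u\rho$. So the pre-conditions of BUILD hold.

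All trees in $T\cup\{u\}$ belong to $U\cap\Sigma(B)$ and have a sign of life in $C\cup\{c\}$. The post-conditions now follow from Lemma 9(1). □

Consider a run of the generic learner with $R(L,\ell)$ in which all counterexamples have size at most $\ell$. Number the calls of Algorithm 3 by $1,\dots,J$. Let $B_j,U_j,C_j,S_j,T_j$, and $A_j$ be the sets and the hypothesis after call $j$, with $U_0=S_0=T_0=\emptyset$. Let $z_j=cu$ be the tree passed in call $j$. We have $S_{j-1}\subseteq B_j\subseteq S_j$, and
$$\|x\|_{B_j}\le\ell\qquad\text{for all }x\in U_j\cup T_j.\tag{3}$$

To see (3), note that EXTEND obtains $z_j$ from the teacher's counterexample by replacing subtrees with members of $S_{j-1}$. By (S), this gives $\|z_j\|_{S_{j-1}}\le\ell$. The bound for $U_j$ follows by induction, and the bound for $T_j$ follows from Lemma 9(3).

The next lemma is the core of the upper bound.

**Lemma 12.** *For $1\le j<J$, we have $|S_{j+1}|\ge|S_{j-1}|+L$.*

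*Proof.* Write $B=B_j$ and $\|\cdot\|=\|\cdot\|_B$. As $S_{j-1}\subseteq B$, it suffices to refute the assumption $|S_{j+1}|<|B|+L$.

Under this assumption, $|S_j\setminus B|<L$. So every $t\in T_j$ has at most $L$ distinct subtrees outside $B$. By (3), it lies in $\mathrm{Test}(B)\subseteq U_j$, and Lemma 9(3) gives $\|t\rho\|\le\|t\|$. By (S), the replacements that EXTEND makes to the next counterexample do not increase $\|\cdot\|$. Hence $\|z_{j+1}\|\le\ell$.

Let $\varphi(x)=\mathrm{row}_{A_j}(x)$, and let $\varphi'(x)$ be the restriction of $\mathrm{row}_{A_{j+1}}(x)$ to $C_j$. Call $x$ *critical* if $\|x\|\le\ell$ and $\varphi(x)\ne\varphi'(x)$. By Lemma 9(2), no tree in $U_j$ is critical. The tree $z_{j+1}$ is critical, because it is a counterexample for $A_j$, whereas $A_{j+1}$ is right on it.

Choose a critical tree $x$ for which $|\mathrm{sub}(x)\setminus B|$ is minimal. Since $x\notin\mathrm{Test}(B)$, it has at least $L$ distinct proper subtrees outside $B$. Let $Y$ consist of $B$ and the proper subtrees of $x$. Then
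$$|Y|\ge|B|+L>|S_{j+1}|.$$
By minimality, and because $B\subseteq U_j$, the mappings $\varphi$ and $\varphi'$ agree on $Y$.

The dwta $A_{j+1}$ has a run on every $y\in Y$. For $y\in B$, this holds because $y$ is one of its states. If it had no run on a proper subtree $y$ of $x$, then $\varphi(y)=\varphi'(y)=0$. Neither automaton would have a run on $y$, and thus none on $x$, so $x$ would not be critical.

Hence two distinct trees $y,y'\in Y$ reach the same state of $A_{j+1}$. Name them so that $\|y'\|\le\|y\|$. The trees in $B$ reach distinct states, so $y\notin B$. It follows that $y$ is a proper subtree of $x$ and is not a subtree of $y'$. For some $b\ne0$, we have
$$\mathrm{row}_{A_{j+1}}(y')=b\cdot\mathrm{row}_{A_{j+1}}(y).$$
Since $\varphi=\varphi'$ on $Y$, also $\varphi(y')=b\cdot\varphi(y)$.

Let $\pi(v)$ denote the result of replacing all occurrences of $y$ in a tree $v$ with $y'$. If $y$ occurs $e$ times in $x$, then (R) gives
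$$\varphi(\pi(x))=b^e\varphi(x)\qquad\text{and}\qquad\varphi'(\pi(x))=b^e\varphi'(x).$$
By (S), we have $\|\pi(x)\|\le\|x\|$. So $\pi(x)$ is critical.

The mapping $\pi$ fixes all trees in $B$ and all subtrees of $y'$. The latter lie in $B$ or in $\mathrm{sub}(x)$. Therefore, every subtree of $\pi(x)$ outside $B$ equals $\pi(v)$ for some $v\in\mathrm{sub}(x)\setminus(B\cup\{y\})$. Thus $\pi(x)$ has fewer distinct subtrees outside $B$ than $x$, contradicting the choice of $x$. □

**Theorem 13.** *Let $\psi$ be computed by a dwta with at most $n$ states, where $n\ge2$ and $n\ge L$. If all counterexamples have size at most $\ell$, then $R(L,\ell)$ has volume*
$$n^{O(L)}\cdot\ell^{O(n/L)}.$$

*Proof.* Since $|S_J|\le n$, Lemma 12 gives $J\le2n/L+1$.

*Size of the queries.* Let $M_j$ be the maximal size of a tree in $S_j$, and put $M_0=1$. Trees in $B_j$ have size at most $(r+1)M_{j-1}$. A tree $x$ with $\|x\|_{B_j}\le\ell$ consists of at most $\ell$ nodes and at most $r\ell$ subtrees from $B_j$. Its size is therefore at most $(r+1)^2\ell\,M_{j-1}$.

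By (3) and Lemma 9(3), this bound applies to $S_j$ and to all trees that BUILD substitutes into contexts during call $j$. It also applies to the successive counterexamples formed by EXTEND before that call. All these trees thus have size at most
$$M=\bigl((r+1)^2\ell\bigr)^J=\ell^{O(n/L)}.$$
The contexts passed by EXTEND have size at most $M$. There are at most $n$ restarts in the whole run, and each increases the maximal size of a context by at most $M$. So every query has size at most $(n+2)M$.

*Number of queries.* A tree in $\mathrm{Test}(B)\setminus B$ can be described by listing its at most $L$ distinct subtrees outside $B$ from the bottom up. Each entry consists of a symbol and of arguments taken from $B$ or from earlier entries. Hence
$$|\mathrm{Test}(B)|\le n+L\bigl(|\Sigma|(n+L)^r\bigr)^L=n^{O(L)}.$$
Moreover, $|T_j|\le|\Sigma|n^r$ and $|\mathrm{sub}(z_j)|\le n+\ell$. This gives $|U_J|\le n^{O(L)}\ell$.

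There are at most $J+n$ passes of BUILD. Each asks $O(|U_J|\cdot|C_J|)$ queries, where $|C_J|\le1+J+n$. Each replacement in EXTEND decreases $\|\cdot\|_S$, so EXTEND asks $O(\ell)$ queries per counterexample. Finally, there are $J+1$ equivalence queries. Multiplying the number of queries by their size proves the claim. □

Together with Theorem 8, this determines how far realizations can be improved.

**Corollary 14.** *Fix an alphabet with symbols of ranks 0, 1, and 2, and a commutative semifield. Let $n$ be sufficiently large and $n\le\ell\le2^{n/\log n}$. Consider targets computed by dwta with at most $n$ states, and teachers whose counterexamples have size at most $\ell$. The least worst-case volume of a realization, which may depend on $n$ and $\ell$, is*
$$2^{\Theta\left(\sqrt{n\,\log n\,\log\ell}\right)}.$$
*The same holds for monotone table learners in general.*

*Proof.* The lower bound is Theorem 8. For the upper bound, let $E=\sqrt{n\log n\log\ell}$ and apply Theorem 13 with $L=\lceil E/\log n\rceil\le n$. Both $L\log n$ and $(n/L)\log\ell$ are $O(E)$. □
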